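# A Short Proof of Distributed Coordination for Passive Nonlinear Agents with Regulation Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**: In this paper, a theorem of Tang and Yi on distributed resource allocation for passive nonlinear agents is given a short proof. The agents communicate over a connected undirected graph, have strongly convex costs and unique steady states with Lipschitz steady-state inputs, and observe their data under sinusoidal disturbances of known frequencies. We take the logarithm of the natural storage function and add the integral of the future observer error. One application of the invariance principle then gives boundedness and convergence of the outputs, under a weaker gain condition than the original one. If the agents are observable under constant inputs, the same step gives global asymptotic stability on each level set of a quantity that the controller conserves. For exponentially passive agents, every trajectory converges exponentially with the same gain. Examples show why the stability statements take this form.

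## 1 Introduction

Distributed resource allocation asks a network of agents to share a given total at minimal cost, using only local data and messages from neighbors. For single integrators it can be solved by continuous-time gradient and primal-dual algorithms ([2, 3]), and passivity is a standard tool for analyzing such dynamics ([4, 5]).

Tang and Yi [1] considered the case where the decision variables are outputs of passive nonlinear plants and the constraint data are measured with sinusoidal errors. They combined a primal-dual controller with a disturbance observer. Their main result, Theorem 1 of [1], states that the trajectories are bounded and the outputs tend to the optimal allocation, with asymptotic stability under an observability condition. Later work treats linear agents through an exponentially stable signal generator ([6]), and studies passivity or dissipativity of the optimization algorithm itself ([7, 8]). These papers concern other closed loops, and we know of no proof of the theorem besides the one in [1].

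The difficulty is the product of the observer error and the multiplier error in the dissipation inequality. The argument in [1], prepared by three lemmas, absorbs this product by means of a Lyapunov equation, Young's inequality, a large weight and a lower bound on the graph Laplacian. That lower bound fails in the consensus direction (see Section 5.1). Our observation is that the product need not be absorbed, since one factor is integrable in time and the other is controlled by the storage function.

The contributions are the following, all under Assumptions 1–4 below.

(i) We prove Theorem 1 of [1] with one explicit Lyapunov function and one use of the invariance principle. No lemma of [1], Lyapunov equation, spectral gap or decomposition of the Laplacian is needed. The gain condition $\gamma>\max_i(1+M_i)/\underline h_i$ is relaxed to $\gamma>\max_i M_i/\underline h_i$, and the upper bound on the Hessians is dropped.

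(ii) We make the stability claim precise. It holds globally on each level set of a conserved quantity when observability, which [1] leaves undefined, refers to all constant inputs. It is false on the whole state space, and it is false if observability refers only to the nominal input.

We also obtain exponential convergence of each trajectory for exponentially passive agents (Theorem 2 of [1]) without raising the gain.

The tools are classical. The controller and the storage function $V$ below come from [1]. The passage from $V$ to $\ln(1+V)$ is familiar from integral input-to-state stability ([9]). Lyapunov functions for cascades were built by nonlinear rescaling in [10] and by integration along trajectories in [11]. What we add is that these devices settle the present theorem in a few lines.

Section 2 collects the background, and Section 3 states the problem. The theorems are proved in Section 4. Section 5 contains a comparison, two counterexamples and an application, and Section 6 concludes.

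*Notations:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\mathbf 1\in\mathbb R^N$ is the vector of ones, and $\mathrm{col}$ stacks vectors. A variable without its agent index is the stacked one, as in $y=\mathrm{col}(y_1,\dots,y_N)$.

## 2 Preliminaries

### 2.1 Convex analysis

Let $f_i\colon\mathbb R\to\mathbb R$ be $C^2$ with $\nabla^2f_i\ge\underline h_i>0$. Then
$$(s-r)(\nabla f_i(s)-\nabla f_i(r))\ge \underline h_i(s-r)^2 .$$
The sum $f(y)=\sum_i f_i(y_i)$ is strongly convex, so it has exactly one minimizer on a hyperplane $\mathbf 1^{\mathrm T}y=\text{const}$. At that point $\nabla f$ is a multiple of $\mathbf 1$.

### 2.2 Graph theory

For an undirected graph $\mathcal G$ with weights $a_{ij}=a_{ji}\ge0$, the Laplacian is given by $(Lv)_i=\sum_j a_{ij}(v_i-v_j)$. It is symmetric and positive semidefinite, so $v^{\mathrm T}Lv=0$ implies $Lv=0$. For a connected graph, its kernel is spanned by $\mathbf 1$ and its range is $\mathbf 1^\perp$.

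### 2.3 System passivity

Let the system $\dot x=g(x,u)$, $y=h(x)$ have scalar input and output, with $g(x^*,u^*)=0$ and $y^*=h(x^*)$. It is *passive* with respect to $(x^*,u^*)$ if some $C^1$ function $V$, lying between two $\mathcal K_\infty$ functions of $\|x-x^*\|$, satisfies
$$\dot V\le (y-y^*)(u-u^*).$$
It is *exponentially passive* if the two bounds are quadratic and a term $-\kappa\|x-x^*\|^2$ with $\kappa>0$ can be added on the right.

We call the system *$y^*$-observable* if $x\equiv x^*$ is the only bounded solution on $\mathbb R$ that has a constant input and the output $y\equiv y^*$.

We use LaSalle's principle for a Lyapunov function that is differentiable only along solutions, so we include the usual proof.

**Lemma 1.** *Consider $\dot\chi=G(\chi)$ on a finite-dimensional affine space, with $G$ locally Lipschitz. Let $W,Q\ge0$ be continuous, let $W$ have compact sublevel sets, and suppose that $\dot W\le-Q$ along solutions. Then every solution exists and is bounded on $[0,\infty)$. It approaches its limit set $\Omega$, which is a union of bounded solutions defined on $\mathbb R$, and $Q=0$ on $\Omega$. If $W$ has exactly one zero, that point is Lyapunov stable.*

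**Proof.** The solution stays in a compact sublevel set. Hence $\Omega$ is nonempty, compact and invariant, and the solution approaches it ([12, Lemma 4.1]). Since $W$ is monotone along the solution, it is constant on $\Omega$, and so $0=\dot W\le -Q$ there. If $W$ has one zero, the sets $\{W\le a\}$ are forward invariant neighborhoods of it and shrink to it as $a\downarrow0$. ∎

## 3 Problem Formulation

The network consists of $N$ agents
$$\dot x_i=g_i(x_i,u_i),\qquad y_i=h_i(x_i), \tag{1}$$
where $x_i\in\mathbb R^{n_i}$, $u_i,y_i\in\mathbb R$, and $g_i,h_i$ are smooth. The target $y^*$ is the solution of
$$\text{minimize}\quad f(y)=\sum_{i=1}^N f_i(y_i)\qquad\text{subject to}\quad \sum_{i=1}^N y_i=\sum_{i=1}^N d_i^0. \tag{2}$$
In place of $d_i^0$, agent $i$ measures a signal $d_i(t)$, equal to $d_i^0$ plus $k_i$ sinusoids. Their frequencies $\omega_{i1},\dots,\omega_{ik_i}$ are positive, distinct and known, while their amplitudes and phases are unknown. A distributed controller *solves the coordination problem* if the trajectories are bounded and $y(t)\to y^*$.

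The assumptions are those of [1], without the upper bound on $\nabla^2 f_i$.

**Assumption 1.** *Each $f_i$ is $C^2$, and $\nabla^2f_i\ge\underline h_i>0$ on $\mathbb R$.*

**Assumption 2.** *The agents exchange information over a connected undirected graph $\mathcal G$.*

**Assumption 3.** *For each $i$ and $r\in\mathbb R$, the equations $g_i(x_i,u_i)=0$, $h_i(x_i)=r$ have a unique solution $(\mathbf x_i(r),\mathbf u_i(r))$. It is smooth in $r$, and $\mathbf u_i$ is $M_i$-Lipschitz.*

**Assumption 4.** *Agent $i$ is passive with respect to $(x_i^*,u_i^*)=(\mathbf x_i(y_i^*),\mathbf u_i(y_i^*))$, with storage function $V_i$.*

In [1] the Lipschitz bound may be restricted to a set of outputs under consideration. Remark 1 covers that case.

## 4 Main Results

The controller of [1] is
$$\begin{aligned}
u_i&=-\gamma\nabla f_i(y_i)+\lambda_i+\mathbf u_i(y_i),\\
\dot\lambda_i&=-(L\lambda)_i-(Lz)_i+d_i-y_i-D_i^\epsilon\eta_i,\\
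\dot\eta_i&=(S_i-L_iD_i)\eta_i+L_id_i,\\
\dot z_i&=(L\lambda)_i .
\end{aligned} \tag{3}$$
Here $\eta_i\in\mathbb R^{2k_i+1}$, the column $L_i$ is an observer gain, and
$$S_i=\mathrm{diag}\left(0,\begin{bmatrix}0&\omega_{i1}\\-\omega_{i1}&0\end{bmatrix},\dots,\begin{bmatrix}0&\omega_{ik_i}\\-\omega_{ik_i}&0\end{bmatrix}\right),\qquad
\begin{aligned}D_i&=[1,1,0,\dots,1,0],\\ D_i^\epsilon&=[0,1,0,\dots,1,0].\end{aligned}$$
The leading zero of $D_i^\epsilon$ is left implicit in [1].

The measurement has the form $d_i=D_i\xi_i=d_i^0+D_i^\epsilon\xi_i$ for a bounded solution of $\dot\xi_i=S_i\xi_i$. Put $\delta_i=\xi_i-\eta_i$, $A=\mathrm{diag}(S_i-L_iD_i)$ and $E=\mathrm{diag}(D_i^\epsilon)$. Then
$$\dot\lambda=-L\lambda-Lz+d^0-y+E\delta,\qquad \dot z=L\lambda,\qquad\dot\delta=A\delta . \tag{4}$$
Thus the closed loop is an autonomous $C^1$ system in $(x,\lambda,z,\delta)$.

The sum $\mathbf 1^{\mathrm T}z$ is conserved, and adding a multiple of $\mathbf 1$ to $z$ maps equilibria to equilibria. No equilibrium is isolated, so asymptotic stability can only be meant within the invariant hyperplanes $H_\sigma=\{\mathbf 1^{\mathrm T}z=\sigma\}$.

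**Theorem 1.** *Let Assumptions 1–4 hold, let $\gamma>\max_i M_i/\underline h_i$, and let each $S_i-L_iD_i$ be Hurwitz.*

*(a) Every trajectory of (1), (3) is bounded on $[0,\infty)$, and $y(t)\to y^*$.*

*(b) If each agent $i$ is $y_i^*$-observable, then the closed loop on each $H_\sigma$ has a globally asymptotically stable equilibrium, at which $x=x^*$.*

**Proof.** Fix $\sigma$ and work on $H_\sigma$. By optimality of $y^*$, the vector $\lambda^*=\gamma\nabla f(y^*)$ is a multiple of $\mathbf 1$. By feasibility, $d^0-y^*\in\mathbf 1^\perp$, so some $z^*$ satisfies $Lz^*=d^0-y^*$ and $\mathbf 1^{\mathrm T}z^*=\sigma$. Let a bar denote the deviation from the starred value. Then (3) and (4) give
$$\bar u_i=\bar\lambda_i-\phi_i(y_i),\qquad \dot{\bar\lambda}=-L\bar\lambda-L\bar z-\bar y+E\delta,\qquad \dot{\bar z}=L\bar\lambda, \tag{5}$$
where $\phi_i(s)=\gamma[\nabla f_i(s)-\nabla f_i(y_i^*)]-[\mathbf u_i(s)-\mathbf u_i(y_i^*)]$. In particular, $(x^*,\lambda^*,z^*,0)$ is an equilibrium. Assumptions 1 and 3 give $\bar y_i\phi_i(y_i)\ge\mu\bar y_i^2$, where $\mu=\min_i(\gamma\underline h_i-M_i)>0$.

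Let $V=\sum_iV_i+\frac12\|\bar\lambda\|^2+\frac12\|\bar z\|^2$. By passivity and (5), the terms $\pm\bar y^{\mathrm T}\bar\lambda$ and $\pm\bar z^{\mathrm T}L\bar\lambda$ cancel, and
$$\dot V\le-\mu\|\bar y\|^2-\bar\lambda^{\mathrm T}L\bar\lambda+\bar\lambda^{\mathrm T}E\delta . \tag{6}$$
Now set
$$W=\ln(1+V)+(1+\|E\|)\int_0^\infty\|e^{As}\delta\|\,ds . \tag{7}$$
Since $A$ is Hurwitz, the integral is a norm of $\delta$. So $W$ is continuous, has compact sublevel sets, and vanishes only at the equilibrium. Along a solution the integral equals $\int_t^\infty\|\delta(s)\|\,ds$, whose derivative is $-\|\delta\|$. Since $\|\bar\lambda\|\le1+\frac12\|\bar\lambda\|^2\le 1+V$, inequality (6) yields
$$\dot W\le-\frac{\mu\|\bar y\|^2+\bar\lambda^{\mathrm T}L\bar\lambda}{1+V}-\|\delta\| . \tag{8}$$
By Lemma 1, every solution is bounded, as is $\eta=\xi-\delta$. Moreover, $\bar y=0$, $L\bar\lambda=0$ and $\delta=0$ on its limit set $\Omega$. This proves (a).

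For (b), take a solution in $\Omega$. By (5), $\bar z$ is constant, and hence so is $\dot{\bar\lambda}=-L\bar z$. As $\bar\lambda$ is bounded, $L\bar z=0$. Thus $\bar\lambda\equiv c\mathbf 1$ for a constant $c$, and $\bar z=0$ because $\mathbf 1^{\mathrm T}\bar z=0$. Agent $i$ now has the constant input $u_i^*+c$ and the output $y_i^*$, so observability gives $x_i\equiv x_i^*$. Then $g_i(x_i^*,u_i^*+c)=0$, and uniqueness in Assumption 3 gives $c=0$. Hence $\Omega$ consists of the equilibrium alone, which is stable by Lemma 1. ∎

**Remark 1.** Suppose that $\mathbf u_i$ is $M_i$-Lipschitz only on a set $Y_i\ni y_i^*$. By continuity, (8) holds wherever each $y_i$ lies in the closure of $Y_i$. The proof of boundedness and convergence uses (8) only along the given trajectory and on its limit set. These conclusions therefore hold for every trajectory whose outputs stay in the sets $Y_i$. If each $Y_i$ is a neighborhood of $y_i^*$, then small sublevel sets of $W$ are forward invariant, and (b) holds with local asymptotic stability.

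**Remark 2.** An admissible observer gain always exists, namely $L_i=D_i^{\mathrm T}$. Let $(S_i-D_i^{\mathrm T}D_i)v=sv$ with $v\neq0$. Skew-symmetry of $S_i$ gives $\mathrm{Re}(s)\|v\|^2=-|D_iv|^2$, so $\mathrm{Re}(s)\ge0$ would force $D_iv=0$ and $S_iv=sv$. But the eigenvalues of $S_i$ are simple. Each eigenvector is thus supported in one block, where it is proportional to $1$ or to $(1,\pm\sqrt{-1})$, and so $D_iv\ne0$.

Inequality (6) also yields the exponential result.

**Theorem 2.** *Let Assumptions 1–4 hold, choose $\gamma$ and $L_i$ as in Theorem 1, and let each agent be exponentially passive with respect to $(x_i^*,u_i^*)$. Then the equilibrium is globally asymptotically stable and locally exponentially stable on each $H_\sigma$. In particular, there is $\rho>0$ such that every trajectory satisfies $\|y(t)-y^*\|\le Ke^{-\rho t}$, with $K$ depending on the initial state.*

**Proof.** The right side of (6) now contains an additional term $-\kappa\|\bar x\|^2$. Hence $x=x^*$ on $\Omega$, and the proof of Theorem 1(b) gives global asymptotic stability. By [12, Corollary 4.3], local exponential stability follows if the Jacobian on $H_\sigma$ is Hurwitz. This Jacobian is block triangular and $A$ is Hurwitz. We may therefore put $\delta=0$ and consider the Jacobian $J$ in the variables $\chi=\mathrm{col}(\bar x,\bar\lambda,\bar z)$, with $\mathbf 1^{\mathrm T}\bar z=0$.

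Integrating the strengthened inequality (6) gives
$$\kappa\int_0^T\|\bar x\|^2dt\le V|_{t=0}\le K_0\|\chi(0)\|^2$$
for a constant $K_0$. Replace $\chi(0)$ by $\varepsilon\chi(0)$, divide by $\varepsilon^2$, and let first $\varepsilon\to0$ and then $T\to\infty$. By differentiable dependence on initial states, $\bar x$ is square integrable along every solution of $\dot\chi=J\chi$.

The rows of this linear system for agent $i$ are
$$\dot{\bar x}_i=F_i\bar x_i+b_i\big(\bar\lambda_i-\phi_i'(y_i^*)C_i\bar x_i\big), \tag{9}$$
where $F_i=\partial_xg_i$, $b_i=\partial_ug_i$ and $C_i=\partial_xh_i$ at the equilibrium. Differentiating the equations in Assumption 3 at $r=y_i^*$ gives $F_i\mathbf x_i'+b_i\mathbf u_i'=0$ and $C_i\mathbf x_i'=1$. If $b_i=0$, a solution with $\bar x_i(0)=\mathbf x_i'\neq0$ would keep this value, contrary to square integrability. So $b_i\ne0$.

Now let $Jv=sv$ with $\mathrm{Re}(s)\ge0$, $v=\mathrm{col}(v_x,v_\lambda,v_z)$ and $\mathbf 1^{\mathrm T}v_z=0$. Square integrability of $e^{st}v_x$ gives $v_x=0$. Then (9) gives $v_\lambda=0$, and (5) gives $Lv_z=0$, so $v_z=0$. Hence $J$ is Hurwitz. It does not depend on $\sigma$, and every trajectory eventually enters a neighborhood of exponential attraction, which gives the last claim. ∎

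## 5 Applications and Discussions

### 5.1 Comparison with the Quadratic Construction

In our notation, the proof in [1] uses $V+\tau\delta^{\mathrm T}P\delta$, where $A^{\mathrm T}P+PA=-I$ and $\tau$ is large. It relies on a bound $\bar\lambda^{\mathrm T}L\bar\lambda\ge c_0\|\bar\lambda\|^2$ with $c_0>0$, which fails for $\bar\lambda=\mathbf 1$.

No choice of $\tau$ repairs this. The gradient of $V_i$ vanishes at its minimizer $x_i^*$. At a state with $x=x^*$ and $\bar\lambda=c\mathbf 1$, we therefore have
$$\frac{d}{dt}\big(V+\tau\delta^{\mathrm T}P\delta\big)=c\,\mathbf 1^{\mathrm T}E\delta-\tau\|\delta\|^2 .$$
This is positive for suitable $c$ whenever $\mathbf 1^{\mathrm T}E\delta\ne0$. The function (7) needs no dissipation in $\bar\lambda$ to handle the observer error, so the step that shortens the proof also closes this gap.

### 5.2 The Observability Condition

Zero-state observability in the sense of [12] would test only the input $u_i\equiv u_i^*$. With that reading, Theorem 1(b) is false even locally. Take $f_i(s)=s^2/2$, $d_i^0=0$, and agents with state $(y_i,w_i)\in\mathbb R\times\mathbb R^2$:
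$$\dot y_i=u_i-\|w_i\|^2,\qquad \dot w_i=(R+y_iI)w_i,\qquad R=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
Since $R+rI$ is invertible, Assumption 3 holds with $\mathbf x_i(r)=(r,0)$ and $\mathbf u_i=0$. The function $V_i=\frac12(y_i^2+\|w_i\|^2)$ satisfies $\dot V_i=y_iu_i$. Also, $u_i\equiv0$ and $y_i\equiv0$ force $w_i\equiv0$. Nevertheless,
$$y=0,\qquad z=0,\qquad\delta=0,\qquad w_i(t)=e^{Rt}w_0,\qquad\lambda=\|w_0\|^2\,\mathbf 1$$
is a periodic solution in $H_0$ for every $w_0\neq0$ and every $\gamma$. These solutions come arbitrarily close to the equilibrium.

In fact, the proof of Theorem 1(b) uses only the following consequence of observability.

> (O) If $x$ is a bounded solution of (1) on $\mathbb R$ with $y\equiv y^*$ and $u\equiv u^*+c\mathbf 1$ for a constant $c$, then $x\equiv x^*$.

This condition is also necessary for global asymptotic stability. Any such $x$ gives a bounded closed-loop solution $(x,\lambda^*+c\mathbf 1,z^*,0)$ on $\mathbb R$. A globally asymptotically stable equilibrium attracts compact sets uniformly, so it is the only bounded solution on $\mathbb R$. The proof thus covers every definition of observability under which the conclusion of (b) is true.

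### 5.3 The Exponential Estimate

Theorem 2 cannot be strengthened to global exponential stability, whatever the gain. Take $f_i(s)=s^2/2$, $d_i^0=0$ and
$$\dot x_i=(u_i-x_i)e^{-x_i(u_i-x_i)},\qquad y_i=x_i .$$
Assumption 3 holds with $\mathbf x_i(r)=\mathbf u_i(r)=r$. With $V_i=x_i^2/2$ and $p=x_i(u_i-x_i)$, we have $\dot V_i=pe^{-p}\le p=-x_i^2+y_iu_i$. So the agents are exponentially passive.

We also have $\dot V_i\le1/e$. Starting from $x=0$, $z=0$, $\delta=0$ and $\lambda=a\mathbf 1$, it follows that $|y_i(t)|\le\sqrt t$. By (4), the mean of $\lambda(t)$ is at least $a-t^{3/2}$. The time needed to halve the norm of the state therefore tends to infinity with $a$, which rules out global exponential stability.

### 5.4 Distributed Inventory Control

Consider the inventories $\dot I_i=-\theta_iI_i+P_i-q_i$ of [1], with constant demands $q_i$, strictly convex quadratic costs and a connected graph. Use the production rates
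$$P_i=\theta_iI_i+q_i-\gamma\nabla f_i(I_i)+\lambda_i,$$
with $\lambda,\eta,z$ as in (3) and $y_i=I_i$. For any $\varepsilon>0$, the same closed loop arises when (3) is applied to the exponentially passive agents $\dot I_i=-\varepsilon I_i+u_i$, for which $M_i=\varepsilon$. Taking $\varepsilon<\gamma\min_i\underline h_i$, Theorem 2 gives exponential convergence for every $\gamma>0$. This recovers Corollary 1 of [1].

## 6 Conclusions

Under Assumptions 1–4, the coordination theorem of Tang and Yi follows from the single function (7) and the invariance principle. The argument needs only $\gamma>\max_iM_i/\underline h_i$. It also identifies (O) as the exact condition for global asymptotic stability on the invariant hyperplanes. With the same gain, every trajectory converges exponentially when the agents are exponentially passive. The cancellation in (6) and the choice of $z^*$ use a fixed symmetric Laplacian, so directed and switching graphs would require further arguments.
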